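\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Sharp Limits on the Robustness of Separate and Pooled Nonlinear Regression Adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under regularity conditions, regression adjustment (RA) with a canonical link consistently estimates potential outcome means in an experiment even when its mean function $m$ is misspecified. We determine when moment conditions can replace those conditions. Consider all populations with nonnegative, finite-variance outcomes, covariates with $q\geq2$ moments, and a rank condition. Separate RA is consistent on all of them if and only if $m(t)=O(t^q)$. Pooled RA tolerates much more: when $\log m$ is eventually concave or convex, it is consistent on all of them if and only if $\log m(t)=o(t\log t)$. Either method is $\sqrt N$-consistent on all of them if and only if $m(t)=O(t^{q/2})$. Poisson regression lies between the two consistency thresholds. For outcomes with positive means and finite variances, pooled Poisson RA is consistent with any $K=o(N)$ covariates, and its worst-case error has exact order $1/\log(N/K)$. In a balanced two-group experiment with one lognormal covariate that is positively correlated with the outcome, the separate Poisson estimate of a mean diverges with limiting probability $1/(1+e^2)$.
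\end{abstract}

\section{Introduction}

Random assignment lets a researcher estimate potential outcome (PO) means with very few assumptions. Subsample averages are consistent when the outcomes have finite means, and they converge at rate $\sqrt N$ when the variances are finite. Linear regression adjustment (RA) keeps this rate provided the covariates also have finite variances. For nonnegative outcomes such as earnings or counts, one would like a nonlinear adjustment with a similar guarantee.

\citet{nw}, NW hereafter, study such adjustments for $G\geq2$ treatment levels. They pair a mean function $m$ with the quasi-log-likelihood for which $m^{-1}$ is the canonical link. They show that separate RA (SRA), which has its own slopes in each group, and pooled RA (PRA), which has common slopes, are both consistent under arbitrary misspecification. For nonnegative outcomes they recommend the exponential mean with the Poisson quasi-likelihood. Their argument uses regularity conditions: the population first order conditions have a solution, and a uniform law of large numbers applies to the fitted values. Within those conditions, every canonical link and both methods are equally robust.

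In this paper we ask how far that conclusion extends when we assume only moments and a rank condition. Let the outcomes be nonnegative with finite variance, and let the covariates have $q\geq2$ finite moments. The answer depends on the growth of $m(t)$ as $t\to\infty$.
\begin{itemize}
\item SRA is consistent on every such population if and only if $m(t)=O(t^q)$.
\item PRA is consistent on every such population if and only if $\log m(t)=o(t\log t)$, provided $\log m$ is eventually concave or convex. This threshold does not depend on $q$.
\item Each method is $\sqrt N$-consistent on every such population if and only if $m(t)=O(t^{q/2})$.
\end{itemize}
All of the counterexamples use one covariate and bounded outcomes. Pooling, which NW motivate as a way of saving degrees of freedom, therefore also protects consistency.

We then measure this protection in the Poisson case. If the outcomes have positive means and $\E[Y(g)\log^+Y(g)]<\infty$, pooled Poisson RA is consistent with any $K=o(N)$ covariates, whatever their distribution. Its error is $O_p(1/\log(N/K))$, and this worst-case rate cannot be improved for any such sequence $K$. Finally, we find the exact limits of both Poisson estimators when the covariate is lognormal and positively correlated with the outcomes. SRA diverges with a probability that depends only on the assignment probability. PRA converges more slowly than any power of $N$, and its normalized error has a limit law with at most $G$ atoms.

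\textbf{Related Literature:} The mean-fitting property of canonical links comes from the quasi-likelihood theory of \citet{wedderburn} and \citet{gmt}. \citet{firth} use it in survey sampling, and \citet{rosenblum} and \citet{nw21} use it in experiments. The most general guarantees we know of are those of \citet{guo}, \citet{cohen}, and \citet{bannick}. These papers assume that the fitted function is stable, meaning close in mean square to a nonrandom function. We make no stability assumption, and we prove necessity as well as sufficiency. \citet{zhao} and \citet{alene} study adjustment by generalized linear models with many covariates. \citet{egger} study Poisson estimation of gravity equations with heavy-tailed errors, whereas the failures below occur with bounded outcomes.

Our lower bounds exploit the fact that an estimating equation with no population solution can be solved in the sample by loading weight on an extreme observation. This mechanism is known in other settings. It is tied to the failure of steepness in exponential families \citep{bn}. \citet{schennach} shows that misspecified empirical likelihood can lose the $\sqrt N$ rate. \citet{ghosh} show that it puts weight of order one over the sample maximum on a single observation, and theirs is the closest antecedent of Section \ref{lognormal}. To our knowledge, the growth thresholds, the gap between SRA and PRA, and the rate $1/\log(N/K)$ are new.

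Section \ref{framework} gives the framework. Section \ref{growth} states the thresholds, and Section \ref{poisson} treats pooled Poisson RA. Section \ref{lognormal} works out the lognormal case, and Section \ref{conclusion} concludes. Proofs are in the Appendix.

\section{Framework and Assumptions}\label{framework}

There are $G\geq2$ potential outcomes $Y(g)\geq0$, with means $\mu_g$, and a $1\times K$ vector of covariates $\X$. The vector $\mathbf W=(W_1,\ldots,W_G)$ indicates the assigned group, and $Y=\sum_gW_gY(g)$ is observed. The next two assumptions hold throughout.

\begin{assumption}[\textbf{Random Assignment and Sampling}]
The $N$ units are i.i.d., $\mathbf W$ is independent of $[Y(1),\ldots,Y(G),\X]$, and the probabilities $\rho_g=\PP(W_g=1)$ are fixed and positive.
\end{assumption}

\begin{assumption}[\textbf{Mean Function}]
The function $m$ is continuous, strictly increasing, and maps $\mathbb R$ onto $(0,\infty)$.
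\end{assumption}

The canonical quasi-log-likelihood at index $t$ is $yt-M(t)$, where $M'=m$. Write $\PP_N$ for the average over the sample and $\PP_{N,g}$ for the average over the $N_g$ units in group $g$. Let $\hat\rho_g=N_g/N$ and $\bar Y_g=\PP_{N,g}Y$. SRA solves
\[
\PP_{N,g}\big[(1,\X)'\{Y-m(\hat\alpha_g+\X\hat{\bm\beta}_g)\}\big]=\mathbf 0
\quad\text{and sets}\quad \hat\mu_g=\PP_N\,m(\hat\alpha_g+\X\hat{\bm\beta}_g).
\]
PRA solves
\[
\PP_N\big[(\mathbf W,\X)'\{Y-m(\mathbf W\check{\bm\gamma}+\X\check{\bm\beta})\}\big]=\mathbf 0
\quad\text{and sets}\quad \check\mu_g=\PP_N\,m(\check\gamma_g+\X\check{\bm\beta}).
\]
If these first order conditions (FOCs) have several solutions, any one may be used. If they have none, we use $\bar Y_g$. None of our counterexamples relies on nonexistence.

For either method, let $\tilde m_g(\cdot)$ be the fitted function for group $g$ and $\tilde\mu_g$ the estimator. The intercept FOC gives
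\begin{equation}\label{identity}
\tilde\mu_g=\bar Y_g+(\PP_N-\PP_{N,g})\tilde m_g .
\end{equation}
For a bounded monotone mean function such as the logistic, the last term is $O_p(N^{-1/2})$ for fixed $K$ whatever the covariates, because the level sets of $\tilde m_g$ are half-spaces. This is why we concentrate on unbounded $m$.

\begin{assumption}[\textbf{Moments and Rank}]\label{moments}
$K$ is fixed, $\E\|\X\|^q<\infty$, and $\E[Y(g)^2]<\infty$ for each $g$. For each $g$ and $(a,\mathbf b)\neq\mathbf 0$, $\PP(Y(g)>0,\ a+\X\mathbf b\neq0)>0$.
\end{assumption}

For real $q\geq2$, let $\mathcal P_q$ be the set of populations that satisfy Assumption \ref{moments}. The case $q=2$ has the moments that NW use for linear RA. The rank condition excludes collinearity among units with positive outcomes.

We call a method \emph{consistent on} $\mathcal P_q$ if $\tilde\mu_g\overset p\to\mu_g$ for every $g$ and every fixed population in $\mathcal P_q$. We call it $\sqrt N$\emph{-consistent on} $\mathcal P_q$ if $\tilde\mu_g-\mu_g=O_p(N^{-1/2})$ in every such case.

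\section{Growth Thresholds for Nonlinear Regression Adjustment}\label{growth}

All growth conditions refer to $t\to\infty$.

\subsection{\textit{Separate Regression Adjustment}}

\begin{theorem}[Consistency of SRA]\label{sra}
SRA is consistent on $\mathcal P_q$ if and only if $m(t)=O(t^q)$. If this condition fails, there is a population in $\mathcal P_q$ with one covariate and bounded outcomes for which $\hat\mu_1$ is not bounded in probability.
\end{theorem}

The FOCs control the fitted values inside group $g$ only. With positive probability the largest covariate belongs to another group, and SRA must extrapolate to it. That covariate can be nearly as large as $N^{1/q}$, while its imputed outcome has to be $o(N)$.

\subsection{\textit{Pooled Regression Adjustment}}

\begin{theorem}[Consistency of PRA]\label{pra}
Consider the inequality
\begin{equation}\label{shift}
m(t+c)\leq Ct^q+\varepsilon\,t\,m(t)\qquad\text{for all }t\geq1 .
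\end{equation}
\begin{enumerate}
\item[(i)] If for all $c,\varepsilon>0$ some $C$ satisfies \eqref{shift}, then PRA is consistent on $\mathcal P_q$.
\item[(ii)] If for some $c>0$ no finite pair $(C,\varepsilon)$ satisfies \eqref{shift}, there is a population in $\mathcal P_q$ with one covariate and bounded outcomes for which $\check\mu_1$ is not bounded in probability.
\item[(iii)] Suppose $\log m$ is concave or convex on some half-line $[t_0,\infty)$. Then PRA is consistent on $\mathcal P_q$ if and only if $\log m(t)=o(t\log t)$.
\end{enumerate}
\end{theorem}

Under PRA every unit enters the fit. The slope FOC bounds the sample average of $t^+m(t)$ over the fitted indices $t$, so a unit with a large index has $m(t)=O_p(N/t)$. Imputation shifts that index by a bounded amount. It is harmless as long as a bounded shift multiplies $m(t)$ by $o(t)$.

For general $m$, parts (i) and (ii) leave open only the case where \eqref{shift} can be met with large $\varepsilon$ but not with small $\varepsilon$. Since $m(t)=O(t^q)$ implies the condition in (i), PRA is consistent on $\mathcal P_q$ whenever SRA is, in agreement with NW. The exponential mean shows that the converse is false.

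\subsection{\textit{The Parametric Rate}}

\begin{theorem}[$\sqrt N$-consistency of SRA and PRA]\label{rootn}
Each of SRA and PRA is $\sqrt N$-consistent on $\mathcal P_q$ if and only if $m(t)=O(t^{q/2})$. Necessity holds already for one covariate and bounded outcomes. When the condition holds, $\tilde m_g$ converges in mean square, in probability, to a nonrandom function $m_g^*$, and
\begin{equation}\label{if}
\sqrt N(\tilde\mu_g-\mu_g)=N^{-1/2}\sum_{i=1}^N\Big[\frac{W_{ig}}{\rho_g}\{Y_i(g)-m_g^*(\X_i)\}+m_g^*(\X_i)-\mu_g\Big]+o_p(1).
\end{equation}
\end{theorem}

Table \ref{tab} applies the three theorems with $q=2$. The Poisson row is the same for every finite $q$. The first two rows are canonical methods that produce positive predictions and are asymptotically normal under Assumption \ref{moments} alone. In the table, $\phi$ and $\Phi$ are the standard normal density and distribution function.

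\begin{table}[htbp]
\centering
\caption{Guarantees on $\mathcal P_2$}\label{tab}
\small
\begin{tabular}{llccc}
\toprule
Model & $m(t)$ & SRA consistent & PRA consistent & $\sqrt N$ rate\\
\midrule
Softplus & $\log(1+e^t)$ & yes & yes & yes\\
Truncated normal & $t+\phi(t)/\Phi(t)$ & yes & yes & yes\\
Squared softplus & $[\log(1+e^t)]^2$ & yes & yes & no\\
Poisson & $e^t$ & no & yes & no\\
Neyman type A & $\exp(t+e^t)$ & no & no & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Pooled Poisson Adjustment with Arbitrary Covariates}\label{poisson}

For the exponential mean, PRA needs no assumption on the distribution of the covariates. In this section we drop Assumption \ref{moments}. The marginal distribution of each $Y(g)$ is fixed. The dimension $K=K_N\geq1$ and the joint distribution of the covariates and outcomes may change arbitrarily with $N$.

\begin{theorem}[Worst-case rate of pooled Poisson RA]\label{rate}
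Let $m(t)=e^t$, $K=o(N)$, and $0<\mu_h<\infty$ for all $h$. Fix $g$.
\begin{enumerate}
\item[(i)] If $K\leq N^{1-\delta}$ for some $\delta>0$, then $\check\mu_g\overset p\to\mu_g$.
\item[(ii)] If $\E[Y(h)\log^+Y(h)]<\infty$ for all $h$, then $\check\mu_g-\mu_g=O_p\big(1/\log(N/K)\big)$.
\item[(iii)] For every sequence $K=o(N)$, there are fixed two-point distributions for the outcomes, a sequence of populations with these marginals, and $c>0$ such that
\[
\liminf_{N\to\infty}\PP\Big(\check\mu_g\leq\mu_g-\frac{c}{\log(N/K)}\Big)\geq\frac{\rho_g}{6}.
\]
\end{enumerate}
\end{theorem}

Apart from positivity of the means and the bound on $K$, part (i) assumes only what is needed for consistency of $\bar Y_g$. The reason is an entropy inequality: the Poisson fitted values $\check m_i$ satisfy $\sum_i\check m_i\log\check m_i\leq\sum_iY_i\log Y_i$ for every design matrix. This makes them uniformly integrable under the condition in (ii), but only at a logarithmic rate. Part (iii) shows that nothing stronger holds in general.

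\section{Application to a Lognormal Covariate}\label{lognormal}

The counterexamples above use specially built discrete covariates. Both Poisson failures also occur in a familiar fixed population, such as one where baseline income is lognormal and enters the index in levels.

\begin{theorem}[Exact limits for Poisson RA]\label{logn}
Let $m(t)=e^t$, $K=1$, and $\log X\sim N(0,\sigma^2)$ with $\sigma>0$. Assume $\mu_h>0$ and $\E[Y(h)^2]<\infty$ for all $h$.
\begin{enumerate}
\item[(i)] If $\Cov(X,Y(g))>0$, then $\hat\mu_g$ converges in distribution on $[0,\infty]$. The limit equals $\infty$ with probability
\[
\pi_g=\frac{1-\rho_g}{1-\rho_g+e^2\rho_g}
\]
and equals $\mu_g$ otherwise.
\item[(ii)] Suppose $\kappa=\sum_h\rho_h\Cov(X,Y(h))>0$. Let $J$ be the group of the unit with the largest covariate, so that $\PP(J=h)=\rho_h$. Then, for every $g$,
\[
e^{\sigma\sqrt{2\log N}}(\check\mu_g-\mu_g)=\kappa\,\frac{\mu_g}{\mu_J}\Big(1-\frac{1\{J=g\}}{\rho_g}\Big)+o_p(1).
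\]
\end{enumerate}
\end{theorem}

The probability $\pi_g$ depends neither on $\sigma$ nor on the size of the covariance. It is $1/(1+e^2)\approx0.12$ with two equal groups and about $0.35$ with five. The theorem covers bounded outcomes with no treatment effect, such as $Y(g)=1\{X>1\}$ for all $g$. In that example, with two equal groups, the sign of the pooled effect estimate is asymptotically decided by where the richest unit was assigned.

The exponential mean is necessarily misspecified in (i), and in both parts the population FOCs have no solution. The theorem thus describes what happens outside NW's regularity conditions, and it does not contradict their results.

\section{Conclusion}\label{conclusion}

A canonical link fits the mean in each group. Whether this yields consistency under moment and rank conditions depends on how fast the mean function grows and on whether the slopes are pooled. With second moments, the limit is quadratic growth for SRA and linear growth for the $\sqrt N$ rate. PRA stays consistent somewhat beyond exponential growth, although in the Poisson case its worst-case rate is logarithmic. A researcher who wants positive predictions and asymptotic normality under second moments can use a mean function of linear growth, such as the softplus. We have not studied estimators that recalibrate the fitted values in a second step, as in \citet{cohen}.

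\begin{thebibliography}{99}
\small
\bibitem[Alene et al.(2026)]{alene} Alene, M., K. Van Lancker, and S. Vansteelandt (2026): ``On the use of G-computation in small randomized controlled trials with many covariates,'' arXiv:2609.37630.
\bibitem[Bannick et al.(2023)]{bannick} Bannick, M. S., J. Shao, J. Liu, Y. Du, Y. Yi, and T. Ye (2023): ``A general form of covariate adjustment in randomized clinical trials,'' arXiv:2306.10213.
\bibitem[Barndorff-Nielsen(1978)]{bn} Barndorff-Nielsen, O. (1978): \emph{Information and Exponential Families in Statistical Theory}, Wiley.
\bibitem[Cohen and Fogarty(2024)]{cohen} Cohen, P. L. and C. B. Fogarty (2024): ``No-harm calibration for generalized Oaxaca--Blinder estimators,'' \emph{Biometrika}, 111.
\bibitem[Egger et al.(2026)]{egger} Egger, P. H., T. Ji, and Y. Wang (2026): ``The log of gravity under heavy tails: Why standard inference fails and how to fix it,'' arXiv:2609.18750.
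\bibitem[Firth and Bennett(1998)]{firth} Firth, D. and K. E. Bennett (1998): ``Robust models in probability sampling,'' \emph{Journal of the Royal Statistical Society B}, 60.
\bibitem[Ghosh and Chaudhuri(2019)]{ghosh} Ghosh, S. and S. Chaudhuri (2019): ``Maximum likelihood under constraints: Degeneracies and random critical points,'' arXiv:1910.01396.
\bibitem[Gouri\'eroux et al.(1984)]{gmt} Gouri\'eroux, C., A. Monfort, and A. Trognon (1984): ``Pseudo maximum likelihood methods: Theory,'' \emph{Econometrica}, 52.
\bibitem[Guo and Basse(2023)]{guo} Guo, K. and G. Basse (2023): ``The generalized Oaxaca--Blinder estimator,'' \emph{Journal of the American Statistical Association}, 118.
\bibitem[Negi and Wooldridge(2020)]{nw} Negi, A. and J. M. Wooldridge (2020): ``Robust and efficient estimation of potential outcome means under random assignment,'' arXiv preprint, first posted October 2020.
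\bibitem[Negi and Wooldridge(2021)]{nw21} Negi, A. and J. M. Wooldridge (2021): ``Revisiting regression adjustment in experiments with heterogeneous treatment effects,'' \emph{Econometric Reviews}, 40.
\bibitem[Newey and McFadden(1994)]{nm} Newey, W. K. and D. McFadden (1994): ``Large sample estimation and hypothesis testing,'' \emph{Handbook of Econometrics}, vol. 4.
\bibitem[Resnick(1987)]{resnick} Resnick, S. I. (1987): \emph{Extreme Values, Regular Variation, and Point Processes}, Springer.
\bibitem[Rosenblum and van der Laan(2010)]{rosenblum} Rosenblum, M. and M. J. van der Laan (2010): ``Simple, efficient estimators of treatment effects in randomized trials using generalized linear models to leverage baseline variables,'' \emph{International Journal of Biostatistics}, 6.
\bibitem[Schennach(2007)]{schennach} Schennach, S. M. (2007): ``Point estimation with exponentially tilted empirical likelihood,'' \emph{Annals of Statistics}, 35.
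\bibitem[van der Vaart and Wellner(1996)]{vw} van der Vaart, A. W. and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.
\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. (2018): \emph{High-Dimensional Probability}, Cambridge University Press.
\bibitem[Wedderburn(1974)]{wedderburn} Wedderburn, R. W. M. (1974): ``Quasi-likelihood functions, generalized linear models, and the Gauss--Newton method,'' \emph{Biometrika}, 61.
\bibitem[Zhao et al.(2026)]{zhao} Zhao, S., X. Wang, Y. Ren, H. Zhao, H. Lu, and L. Liu (2026): ``Adjusting for many covariates in randomized clinical trials with GLMs: Bias reduction by jackknife and practical guidance,'' arXiv:2609.13736.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs}

We abbreviate ``with probability approaching one'' as w.p.a.1. We use three standard facts.
\begin{enumerate}
\item[(F1)] A family of functions that is continuous in a parameter from a compact set and has an integrable envelope obeys the uniform law of large numbers \citep[Lemma 2.4]{nm}.
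\item[(F2)] For $n$ i.i.d.\ points in $\mathbb R^K$, the expected supremum over half-spaces of the difference between empirical and true probabilities is at most $C\sqrt{K/n}$, where $C$ is universal \citep[Theorem 8.3.23]{vershynin}.
\item[(F3)] For continuous monotone $m$, the functions $\mathbf x\mapsto m(a+\mathbf x\mathbf b)$ with $(a,\mathbf b)$ in a ball form a VC-subgraph class. The class is Donsker if it has a square-integrable envelope \citep[Lemmas 2.6.15 and 2.6.18, Theorems 2.5.2 and 2.6.7]{vw}.
\end{enumerate}

\subsection{\textit{Sufficiency in Theorems \ref{sra}--\ref{rootn}}}

Let $\Z$ be the regressor vector and $\tilde{\bm\theta}$ the coefficient vector. For PRA, $\Z=(\mathbf W,\X)$. For SRA, $\Z=(1,\X)$, and the FOCs and their population versions are taken within group $g$.

\begin{lemma}\label{bounded}
For each population in $\mathcal P_q$ there is $R<\infty$ such that, w.p.a.1, the FOCs have a unique solution and $\|\tilde{\bm\theta}\|<R$.
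\end{lemma}

\begin{proof}
For a unit vector $\mathbf u$ and $r\geq m(0)$, put
\[
f_r(\mathbf u)=\big[\min\{m(r\Z\mathbf u),r\}-Y\big]\Z\mathbf u .
\]
This is continuous in $\mathbf u$, nondecreasing in $r$, and bounded in absolute value by the integrable variable $(r+Y)\|\Z\|$. As $r\to\infty$, $\E f_r(\mathbf u)$ increases to $\infty$ if $\PP(\Z\mathbf u>0)>0$. Otherwise it increases to $\E[Y|\Z\mathbf u|]$, which is positive by the rank condition. The increasing open sets $\{\mathbf u:\E f_r(\mathbf u)>0\}$ thus cover the unit sphere, and by compactness one of them, with $r=R$, is the whole sphere.

By (F1), w.p.a.1 the sample average of $f_R(\mathbf u)$ is positive for all $\mathbf u$. Also $[m(R\Z\mathbf u)-Y]\Z\mathbf u\geq f_R(\mathbf u)$. Hence the convex criterion $\sum_i[M(\Z_i\bm\theta)-Y_i\Z_i\bm\theta]$ has a positive radial derivative on $\|\bm\theta\|=R$, so it has a minimizer inside that ball. The design has full rank w.p.a.1, which makes the criterion strictly convex.
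\end{proof}

\begin{proof}[Sufficiency in Theorem \ref{sra}]
If $m(t)=O(t^q)$, the functions $m(a+\X\mathbf b)$ with $\|(a,\mathbf b)\|\leq R$ have the integrable envelope $C(1+\|\X\|^q)$. By Lemma \ref{bounded} and (F1), the last term in \eqref{identity} is $o_p(1)$.
\end{proof}

\begin{proof}[Theorem \ref{pra}(i)]
Let $\eta_i=\Z_i\tilde{\bm\theta}$. Multiplying the FOCs by $\tilde{\bm\theta}$ gives $\PP_N[\eta\,m(\eta)]=\PP_N[\eta Y]$. Therefore, w.p.a.1,
\[
\PP_N[\eta^+m(\eta)]\leq R\,\PP_N[(Y+m(0))\|\Z\|]\leq B
\]
for a constant $B$. Fix $\varepsilon>0$ and apply \eqref{shift} with $c=2R$. Since $|\eta_i|\leq R(1+\|\X_i\|)$, there is a nonrandom function $F(\mathbf x)=C'(1+\|\mathbf x\|^q)$ such that, w.p.a.1 and for all $i$,
\[
\tilde m_g(\X_i)\leq m(\eta_i+2R)\leq F(\X_i)+\varepsilon\,\eta_i^+m(\eta_i).
\]
By (F1), $(\PP_N-\PP_{N,g})\min(\tilde m_g,F)=o_p(1)$. Both averages of $(\tilde m_g-F)^+$ lie in $[0,\varepsilon B/\hat\rho_g]$. Thus \eqref{identity} gives $|\check\mu_g-\bar Y_g|\leq\varepsilon B/\rho_g+o_p(1)$, and $\varepsilon$ is arbitrary.
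\end{proof}

\begin{proof}[Sufficiency in Theorem \ref{rootn}]
Let $m(t)=O(t^{q/2})$. Because $q/2+1\leq q$, the criterion and its gradient have integrable envelopes on $\|\bm\theta\|\leq R$. The population criterion is strictly convex. By Lemma \ref{bounded} and (F1), $\tilde{\bm\theta}$ converges in probability to its minimizer $\bm\theta^*$ on this ball, and $\bm\theta^*$ solves the population FOCs. In particular, the corresponding function $m_g^*$ has mean $\mu_g$.

The fitted functions have the square-integrable envelope $C(1+\|\X\|^{q/2})$. By dominated convergence they are mean-square continuous in the coefficients. Then (F3) gives $(\PP_N-\PP_{N,g})(\tilde m_g-m_g^*)=o_p(N^{-1/2})$. Substitution in \eqref{identity} yields \eqref{if}.
\end{proof}

\subsection{\textit{Necessity in Theorems \ref{sra}--\ref{rootn}}}

Fix $c\geq0$. For a scalar covariate $X\geq0$, define
\begin{equation}\label{outcomes}
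Y(h)=y_h(1+1\{X>0\}),\qquad y_1=m\big(m^{-1}(2)+c+1\big),\qquad y_h=1\ \ (h\geq2).
\end{equation}
Let $Q$ be a distribution of $X$ with finite support, largest support point $\bar x$, and $0<Q(X=0)<1$. Write $\mu_h(Q)$ for the resulting PO means.

The \emph{contaminated experiment} $(Q,N,x)$ consists of $N-1$ \emph{ordinary} units, drawn from $Q$ and assigned at random, and one more unit that has $X=x$ and belongs to group 2.

\begin{lemma}\label{outlier}
There are $b,s>0$, which do not depend on $(N,x)$, with the following properties. Whenever $x\to\infty$ and $x/N\to0$, w.p.a.1 in the contaminated experiment,
\begin{align*}
\text{SRA:}\quad&\tilde m_1(x)\geq m(bx),\\
\text{PRA:}\quad&\tilde m_1(x)\geq\min\big\{m(bx),\ m\big(m^{-1}(sN/x)+c\big)\big\}.
\end{align*}
For both methods, $\tilde\mu_1=\mu_1(Q)+\tilde m_1(x)/N+O_p(N^{-1/2})$.
\end{lemma}

\begin{proof}
For SRA, only group 1 enters the argument. Write $\gamma_h$ for the fitted intercepts and $\beta$ for the fitted slope. They exist because $M(t)-yt\to\infty$ as $|t|\to\infty$ when $y>0$.

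The FOCs equate the total within-group covariance of $X$ and the fitted values to that of $X$ and $Y$. The latter is positive w.p.a.1, so $\beta>0$. For PRA, the slope FOC also gives $x\,\tilde m_2(x)\leq\sum_iX_iY_i=O(N)$, so $\tilde m_2(x)=o(N)$. By the intercept FOCs, the fitted values of the ordinary units in group $h$ therefore average to $\mu_h(Q)+o_p(1)$.

Let $v=\Cov_Q(X,1\{X>0\})>0$. Choose $b>0$ so that $6b\bar x\leq1$ and, for every $h$,
\[
|u-m^{-1}(\mu_h(Q))|\leq3b\bar x\quad\Longrightarrow\quad|m(u)-\mu_h(Q)|\leq v/(4\bar x).
\]
The statements in the next two paragraphs hold w.p.a.1.

Suppose $\beta>2b$. The intercept FOC for group 1 gives $\gamma_1+\beta\bar x\geq m^{-1}(y_1)$. Hence $\gamma_1+\beta x\geq m^{-1}(y_1)+2b(x-\bar x)\geq bx$ for large $x$.

Suppose $\beta\leq2b$. The indices of the ordinary units in group $h$ lie in $[\gamma_h,\gamma_h+2b\bar x]$, and this interval contains $m^{-1}(\mu_h(Q))+o_p(1)$. So the whole interval is within $3b\bar x$ of $m^{-1}(\mu_h(Q))$. The average of $X\{Y-\tilde m_h(X)\}$ over these units is then at least $y_hv-v/4-o_p(1)\geq v/2$. For SRA this contradicts the slope FOC. For PRA the slope FOC gives $x\{\tilde m_2(x)-2\}\geq(N-1)v/2$, so $\tilde m_2(x)\geq sN/x$ with $s=v/4$. Moreover,
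\[
\gamma_1-\gamma_2\geq m^{-1}(y_1)-m^{-1}(2)-6b\bar x\geq c .
\]
This proves both lower bounds.

Finally, at each support point $z$ of $Q$, the intercept FOC gives $0<\tilde m_1(z)\leq\bar Y_1/\PP_{N,1}\{X=z\}=O_p(1)$. Also $(\PP_N-\PP_{N,1})\{X=z\}=O_p(N^{-1/2})$. The expansion follows from \eqref{identity}.
\end{proof}

The next lemma combines a sequence of contaminated experiments into one fixed population.

\begin{lemma}\label{glue}
Fix a method and $a\in\{1/2,1\}$. Suppose that for every $Q$ there is a sequence of pairs $(N,x)$ along which $x\to\infty$, $x^q/N\to0$, and $\tilde m_1(x)/N^a\overset p\to\infty$ in the contaminated experiment. Then $N^{1-a}(\tilde\mu_1-\mu_1)$ is not bounded in probability for some population in $\mathcal P_q$ with outcomes \eqref{outcomes}.
\end{lemma}

\begin{proof}
Set $x_0=N_0=1$. Let $Q_k$ have masses proportional to $1/2,1/2,1/N_1,\ldots,1/N_k$ at $0,1,x_1,\ldots,x_k$. (In this proof $N_k$ is a total sample size.) Given $Q_{k-1}$, the hypothesis and Lemma \ref{outlier} let us choose $x_k>x_{k-1}$ and $N_k\geq2N_{k-1}$ such that $x_k^q/N_k\leq2^{-k}$ and
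\begin{equation}\label{bad}
\PP\big(N_k^{1-a}\{\tilde\mu_1-\mu_1(Q_{k-1})\}\geq k\big)\geq1/2
\end{equation}
in the contaminated experiment $(Q_{k-1},N_k,x_k)$.

Let $X$ have the limit of the distributions $Q_k$. The normalizing constant lies in $[1,2]$. Hence $\E X^q\leq2$, $\PP(X=x_k)\geq1/(2N_k)$, and $\PP(X\geq x_k)\leq2/N_k$. The outcomes are positive and bounded, so the population is in $\mathcal P_q$, and $\mu_1-\mu_1(Q_{k-1})=O(1/N_k)$.

In a sample of size $N_k$, consider the event that exactly one unit has $X\geq x_k$, that it has $X=x_k$, and that it is in group 2. Its probability is at least $(\rho_2/2)(1-2/N_k)^{N_k-1}$, which tends to $\rho_2e^{-2}/2$. Given this event, the sample is distributed, up to order, as the contaminated experiment $(Q_{k-1},N_k,x_k)$. Now apply \eqref{bad}.
\end{proof}

\begin{proof}[Necessity in Theorems \ref{sra} and \ref{rootn}]
Take $c=0$, with $a=1$ for Theorem \ref{sra} and $a=1/2$ for Theorem \ref{rootn}. If the growth condition fails, $m(t)/t^{aq}\to\infty$ along a sequence $t\to\infty$. Given $Q$, put
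\[
x=t/b,\qquad N=\big\lceil\{t^q\,m(t)^{1/a}\}^{1/2}\big\rceil .
\]
Then $x^q/N\to0$ and $m(bx)/N^a\to\infty$. For PRA with $a=1/2$, the other term in Lemma \ref{outlier} is $sN/x$, and $(sN/x)/\sqrt N\to\infty$ because $q\geq2$. Lemma \ref{glue} applies in each case.
\end{proof}

\begin{proof}[Theorem \ref{pra}(ii)]
Use the given $c$ in \eqref{outcomes}, and let $d(t)=t^q+t\,m(t)$. By hypothesis, $m(t+c)/d(t)\to\infty$ along a sequence $t\to\infty$. Given $Q$, put
\[
x=(t+c)/b,\qquad N=\big\lceil\{d(t)\,m(t+c)\}^{1/2}\big\rceil .
\]
Then $x^q/N\to0$, and $sN/x\geq m(t)$ eventually. By Lemma \ref{outlier}, w.p.a.1, $\tilde m_1(x)/N\geq m(t+c)/N\to\infty$. Apply Lemma \ref{glue} with $a=1$.
\end{proof}

\begin{proof}[Theorem \ref{pra}(iii)]
Let $\psi=\log m$, which is increasing and eventually positive. If $\psi$ is concave on $[t_0,\infty)$, then $\psi(t)=O(t)$ and $\psi(t+c)-\psi(t)$ is bounded there. The growth condition holds and part (i) applies.

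Now let $\psi$ be convex on $[t_0,\infty)$. For $t>\max(t_0,c)$,
\[
c\,\frac{\psi(t)-\psi(t_0)}{t-t_0}\leq\psi(t+c)-\psi(t)\leq c\,\frac{\psi(2t)-\psi(t)}{t}.
\]
If $\psi(t)=o(t\log t)$, the upper bound is $o(\log t)$. Then $m(t+c)=o(t\,m(t))$ and part (i) applies. Otherwise $\psi(t)\geq\delta t\log t$ along a sequence $t\to\infty$, for some $\delta>0$. With $c=3/\delta$, the lower bound eventually gives $m(t+c)\geq t^2m(t)$ along this sequence. Since also $m(t)/t^q\to\infty$ along it, part (ii) applies.
\end{proof}

\subsection{\textit{Theorem \ref{rate}}}

\begin{proof}[Parts (i) and (ii)]
Let $n=N/K$ and $T=n^{1/4}$. It suffices to treat the case where the FOCs have a solution. Let $\check m_i$ be the fitted value of unit $i$ in its own group. The FOCs give $\sum_i\check m_i=\sum_iY_i$ and $\sum_i\check m_i\log\check m_i=\sum_iY_i\log\check m_i$. Since $y\log u\leq y\log y+u-y$, it follows that $\sum_i\check m_i\log\check m_i\leq\sum_iY_i\log Y_i$. Since $u\log u\geq-1$,
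\begin{equation}\label{entropy}
\PP_N[\check m\log^+\check m]\leq\Lambda_N\equiv1+\PP_N[Y\log^+Y].
\end{equation}

Let $w(\mathbf x)$ be proportional to $e^{\mathbf x\check{\bm\beta}}$ and put $S_h=\PP_{N,h}w$. Scale $w$ so that $\max_hS_h=1$. The intercept FOCs give
\begin{equation}\label{ratio}
\check m_i=\frac{\bar Y_h\,w(\X_i)}{S_h}\ \text{ for $i$ in group $h$},\qquad
\check\mu_g=\bar Y_g\,\frac{\sum_h\hat\rho_hS_h}{S_g}.
\end{equation}
In group $h$ we have $\check m_i\geq\bar Y_hw(\X_i)$. So \eqref{entropy} implies that, w.p.a.1,
\begin{equation}\label{tail}
R_h\equiv\PP_{N,h}(w-T)^+\leq\frac{\Lambda_N}{\hat\rho_h\bar Y_h\log(T\bar Y_h)} .
\end{equation}

Next, $S_h-R_h=\int_0^T\PP_{N,h}\{w>u\}\,du$, and each set $\{w>u\}$ is a half-space, possibly a trivial one. The covariates have the same distribution in every group. By (F2), applied given the assignments,
\begin{equation}\label{balance}
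S_h-S_{h'}=R_h-R_{h'}+O_p(n^{-1/4})\qquad\text{for all }h,h'.
\end{equation}
Taking $h$ with $S_h=1$ shows that $1-\min_hS_h=O_p(\Lambda_N/\log n)$. By \eqref{ratio}, $\check\mu_g/\bar Y_g$ lies between $\min_hS_h$ and its reciprocal.

For (i), finite means imply $\max_iY_i\leq N$ w.p.a.1. On that event, $\Lambda_N\leq1+A\log A+(\log N)\,\PP_N[Y1\{Y>A\}]$ for any $A\geq1$. Letting $A$ grow shows that $\Lambda_N=o_p(\log N)$. As $\log n\geq\delta\log N$, we obtain $\check\mu_g/\bar Y_g\overset p\to1$.

For (ii), $\Lambda_N=O_p(1)$, so $\check\mu_g-\bar Y_g=O_p(1/\log n)$. Split $Y(g)$ at $\sqrt N$. The upper part has mean $O(1/\log N)$ and the lower part has variance $O(\sqrt N)$. Hence $\bar Y_g-\mu_g=O_p(1/\log N)$.
\end{proof}

\begin{proof}[Part (iii)]
Let $\ell=\log_2n$, with $n$ large. Each unit draws a block $I$ uniformly from $\{1,\ldots,K\}$. Independently, it draws $\xi$, which equals $1$ with probability $1/7$, $\ell$ with probability $1/n$, and $0$ otherwise. Coordinate $I$ of $\X$ equals $\xi$, and the other coordinates are zero. Let
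\[
Y(h)=y_h(1+7\cdot1\{\xi=1\}),\qquad y_g=\varepsilon,\qquad y_h=1\ \ (h\neq g),
\]
where the constant $\varepsilon\in(0,1)$ is chosen below. The outcome distributions do not depend on $N$, and $\mu_h=2y_h$. The outcomes are positive, so the FOCs have a solution.

We keep the notation of the previous proof. Since $Y\leq8$, \eqref{tail} gives $R_h\leq C_0/\log n$ w.p.a.1 for $h\neq g$, with $C_0$ free of $\varepsilon$. Every $S_h$ tends to 1 in probability. By \eqref{ratio}, w.p.a.1, $\check m_i\leq\frac73y_hw(\X_i)$ for all units of every group $h$. Also $w(\mathbf 0)\leq3/2$ w.p.a.1, because $\PP_Nw\leq1$ and $\PP_N\{\xi=0\}\overset p\to6/7$.

Call a block \emph{good} if it has exactly one unit with $\xi=\ell$, that unit is in group $g$, and the block has at least $(1-\rho_g)n/14$ units with $\xi=1$ outside group $g$. The first count is binomial with parameters $(N,1/N)$. The last is binomial with mean $(1-\rho_g)n/7\to\infty$. So a block is good with probability tending to $\rho_g/e$. The fraction of good blocks lies in $[0,1]$. It is therefore at least $\rho_g/6$ on an event $\mathcal E$ with $\liminf\PP(\mathcal E)\geq\rho_g/e-\rho_g/6\geq\rho_g/6$.

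In a good block $k$, let $w_1$ and $w_\ell$ be the values of $w$ at $\xi=1$ and $\xi=\ell$. If $w_1>3$, then $e^{\check\beta_k}>2$, so $w_\ell\geq2^\ell=n$. If $w_1\leq3$, each unit of the block with $\xi=1$ has residual at least $8y_h-7y_h=y_h$. The FOC for $\check\beta_k$ then gives $\ell\cdot\frac73\varepsilon w_\ell\geq(1-\rho_g)n/14$. In both cases, for large $n$,
\[
w_\ell\geq\frac{(1-\rho_g)\,n}{33\,\varepsilon\,\ell}.
\]
Sum over the good blocks, using $T=o(n/\ell)$ and $Kn=N$. On $\mathcal E$, apart from an event of vanishing probability, $R_g\geq c_0/(\varepsilon\log n)$, with $c_0>0$ free of $\varepsilon$.

Choose $\varepsilon$ so that $c_0/\varepsilon\geq C_0+2$. Then \eqref{balance} gives $S_g-S_h\geq1/\log n$ for all $h\neq g$, so $S_g=1$. By \eqref{ratio}, $\check\mu_g\leq\bar Y_g\{1-(1-\hat\rho_g)/\log n\}$. Since $\bar Y_g=2\varepsilon+O_p(N^{-1/2})$, the claim holds with $c=\varepsilon(1-\rho_g)$.
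\end{proof}

\subsection{\textit{Theorem \ref{logn}}}

Write $X=e^{\sigma\zeta}$ and $L=\log N$. Define $z_N$ by $\PP(\zeta>z_N)=1/N$, and let $a_N=e^{\sigma z_N}$. Mills' ratio gives
\begin{gather*}
z_N^2=2L-O(\log L),\qquad a_N\sim e^{\sigma\sqrt{2L}},\qquad N\,\PP(\zeta>z_N+u/z_N)\to e^{-u},\\
N\,\PP(\zeta>z_N-v)\leq Ce^{z_Nv}\quad\text{for }0\leq v\leq z_N/2 .
\end{gather*}
By the third relation, the points $z_N(\zeta_i-z_N)$ converge to a Poisson process with intensity $e^{-u}du$ \citep[Proposition 3.21]{resnick}. Random assignment splits it into independent processes with intensities $\rho_he^{-u}du$. In particular, the largest covariate in each group is $a_N\{1+O_p(L^{-1/2})\}$.

Set $\delta=L^{-1/4}$ and $b_N=(1+\delta/2)L/a_N$. Call a unit \emph{low} if $X\leq1/b_N$, \emph{high} if $X>(1-\delta)a_N$, and \emph{middle} otherwise. The following facts hold uniformly in $\beta\in[0,b_N]$.

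\begin{enumerate}
\item[(a)] For low units, $1\leq e^{\beta X}\leq1+2b_NX$. Hence $\PP_{N,h}[e^{\beta X}1_{\rm low}]\overset p\to1$ and $\PP_{N,h}[Xe^{\beta X}1_{\rm low}]\overset p\to\E X$. The function $e^{\beta X}1_{\rm low}$ is bounded by $e$ and its upper level sets are intervals. By (F2), its group averages differ by $O_p(N^{-1/2})$.

\item[(b)] The expected number of middle units is at most $\exp\{O(\sqrt L\log L)\}$. Each has $X\leq a_N$ and $e^{\beta X}\leq N\exp(-L^{3/4}/2)$. Hence $\PP_N[(1+X)e^{\beta X}1_{\rm middle}]=o_p(1/a_N)$.

\item[(c)] The expected number of high units is at most $\exp\{O(L^{1/4})\}$, and all of them have $X=a_N\{1+o_p(1)\}$. W.p.a.1, the largest covariate in each group is high and satisfies $e^{b_NX}\geq N$.
\end{enumerate}

Put $S_h(\beta)=\PP_{N,h}e^{\beta X}$, $V_h(\beta)=\PP_{N,h}[e^{\beta X}1_{\rm high}]$, and $t_h(\beta)=\PP_{N,h}[Xe^{\beta X}]/S_h(\beta)$. The function $t_h$ is positive and strictly increasing. By (a)--(c), uniformly on $[0,b_N]$,
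\begin{equation}\label{tilt}
t_h(\beta)=\frac{\E X+o_p(1)+a_NV_h(\beta)\{1+o_p(1)\}}{1+o_p(1)+V_h(\beta)} .
\end{equation}
We have $t_h(0)\overset p\to\E X$. Since $V_h(b_N)\geq1$ w.p.a.1, we also have $t_h(b_N)\overset p\to\infty$. At any random $\beta\in[0,b_N]$ with $t_h(\beta)=O_p(1)$, \eqref{tilt} forces $V_h=O_p(1/a_N)$, and so
\begin{equation}\label{mass}
S_h(\beta)\overset p\to1,\qquad a_NV_h(\beta)=t_h(\beta)-\E X+o_p(1).
\end{equation}

\begin{proof}[Part (i)]
After the intercept is eliminated, the slope FOC is $t_g(\hat\beta)=\PP_{N,g}[XY]/\bar Y_g$. The right side converges to $\E X+d$, where $d=\Cov(X,Y(g))/\mu_g>0$. Thus w.p.a.1 there is a unique solution, and it lies in $(0,b_N)$. By \eqref{mass}, $S_g(\hat\beta)\overset p\to1$ and $a_NV_g(\hat\beta)\overset p\to d$.

Let $A$ and $B$ be the largest covariates inside and outside group $g$. By (c), the logarithm of a sum over high units is within $O_p(L^{1/4})$ of the logarithm of its largest term. Therefore
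\[
\hat\beta A=L-\sigma z_N+O_p(L^{1/4}).
\]
Let $U=\PP_N[(1-W_g)e^{\hat\beta X}1_{\rm high}]$. By (a)--(c),
\[
\hat\mu_g=\frac{\bar Y_g\,\PP_Ne^{\hat\beta X}}{S_g(\hat\beta)}=\{\mu_g+o_p(1)\}\{1+o_p(1)+U\},\qquad
\log U=\hat\beta B-L+O_p(L^{1/4}).
\]
Define $D_N=z_N\log(B/A)/\sigma=O_p(1)$. Then $B/A=1+\sigma D_N/z_N+O_p(1/L)$. Since $L/z_N=z_N/2+o(1)$,
\[
\log U=\sigma z_N\,(D_N/2-1)+O_p(L^{1/4}).
\]
By the Poisson limit, $D_N$ converges in distribution to $D=\log(E_1/E_2)$, where $E_1$ and $E_2$ are independent exponential variables with rates $\rho_g$ and $1-\rho_g$. We have $\PP(D=2)=0$ and $\PP(D>2)=\E\exp(-\rho_ge^2E_2)=\pi_g$. As $z_N/L^{1/4}\to\infty$, $U$ converges in distribution to a limit that is $\infty$ with probability $\pi_g$ and $0$ otherwise.
\end{proof}

\begin{proof}[Part (ii)]
The slope FOC is now $\sum_h\hat\rho_h\bar Y_ht_h(\check\beta)=\PP_N[XY]$. The right side converges to $\E X\sum_h\rho_h\mu_h+\kappa$. As before, $\check\beta\in(0,b_N)$ w.p.a.1. All terms on the left are positive, so each $t_h(\check\beta)$ is $O_p(1)$. Evaluating $S_h$ and $V_h$ at $\check\beta$, \eqref{mass} gives
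\begin{equation}\label{total}
S_h\overset p\to1,\qquad\sum_h\rho_h\mu_h\,a_NV_h\overset p\to\kappa .
\end{equation}

Let $X_{(1)}>X_{(2)}$ be the two largest covariates. By \eqref{total} and (c), $\check\beta X_{(1)}\geq L/2$ w.p.a.1. By the Poisson limit, $z_N(1-X_{(2)}/X_{(1)})$ converges in distribution to a strictly positive variable. Relative to $e^{\check\beta X_{(1)}}$, the other high units therefore contribute at most
\[
\exp\big\{O_p(L^{1/4})-\tfrac L2(1-X_{(2)}/X_{(1)})\big\}=o_p(1).
\]
With \eqref{total}, this gives $a_NV_h=1\{h=J\}\,\kappa/(\rho_J\mu_J)+o_p(1)$.

By (a), (b), and $N^{-1/2}=o(1/a_N)$, we have $S_h-S_g=V_h-V_g+o_p(1/a_N)$. Hence
\[
a_N(\check\mu_g-\bar Y_g)=\frac{\bar Y_g}{S_g}\sum_h\hat\rho_h\,a_N(S_h-S_g)
=\kappa\,\frac{\mu_g}{\mu_J}\Big(1-\frac{1\{J=g\}}{\rho_g}\Big)+o_p(1).
\]
The result follows because $a_N(\bar Y_g-\mu_g)=o_p(1)$ and $a_N\sim e^{\sigma\sqrt{2L}}$.
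\end{proof}

\end{document}
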